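# Necessary and Sufficient Workloads for Preserving the Causal Risk Difference in Maximum-Entropy Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many differentially private (DP) synthesizers measure a workload of linear queries and sample from the maximum-entropy law that matches the answers. We determine which workloads make that law reproduce the average treatment effect (ATE). Treatment and outcome are binary, and the covariates have an unrestricted distribution on a finite domain. Workloads are hierarchical: arbitrary covariate features, multiplied by treatment, outcome or both, with lower-order terms included.

Take any outcome model containing the constants, and leave treatment assignment unrestricted. The ATE is preserved if and only if, for every regression in the model, its logit is measured with treatment and outcome, and its product with every outcome feature is measured by arm. We prove a companion criterion for propensity models when the outcome regression is unrestricted.

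It follows that each such outcome model has a unique smallest exact workload, and that adding queries can create bias. The causal workload of Asiaee and Aryan preserves the ATE for all regressions linear in its features only if those features span a partition. It can reverse the sign of the effect in a randomized trial. For workloads meeting the outcome criterion, we give a finite-sample DP error bound for a relaxed reconstruction under known overlap.

## 1 Introduction

Private-PGM, MST and AIM turn noisy aggregate measurements into synthetic records by fitting a maximum-entropy law (McKenna et al., 2019, 2021, 2022). An analyst who adjusts for covariates in those records estimates the treatment effect of the fitted law. If that effect differs from the true one, neither more data nor a looser privacy budget removes the difference.

Asiaee and Aryan (2026) ask which queries such a mechanism has to retain for causal analysis. They propose measuring, in each arm, the means of features $\phi(X)$ and $Y\phi(X)$. Their error decomposition contains a workload term, which they state is zero when the nuisance functions are linear in $\phi$. They leave necessity and uniqueness open. We study the question behind that term:

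> *For which workloads does maximum-entropy reconstruction return the true treatment effect?*

**Key idea: each outcome query requires product queries.** Maximum entropy fits a logistic outcome regression on a covariate law that it has itself constructed. If $Y\phi(X)$ is measured, the fit must reproduce the mean of $m\phi$, where $m$ is the true regression. When the product $m\phi$ is unmeasured, the constructed covariate law can get that mean wrong, and the fit compensates by distorting the regression.

The ATE is a single number, so these distortions might cancel. We show that they cannot cancel throughout a model. The proof sends the treated fraction to zero, which separates the two arms. It then tilts the control population, which turns one equation about the ATE into an equation on each covariate cell.

**Why is identification not enough?** A workload can determine the ATE while maximum entropy returns another value. Users of the synthetic table receive the latter.

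**Contributions.** Throughout, treatment and outcome are binary, the covariate domain is finite, and the covariate law is unrestricted.

1. We characterize the exact hierarchical workloads for every outcome model and every propensity model containing the constants, when the other nuisance is unrestricted (Theorems 1 and 2).
2. We settle two cases in which both nuisances are restricted: randomized trials with a measured logistic model, and arm-stratified marginal workloads with known parent sets (Theorems 3 and 4).
3. We derive the cost of exactness under unrestricted assignment. With $d$ binary covariates and fixed sparsity $s$, maximum entropy needs order $d^{2s}$ queries where order $d^s$ identify the ATE. For linear regressions it needs the full table.
4. We show that inexact marginal workloads on binary covariates have worst-case bias above an absolute constant when the outcome's parents are known and assignment is unrestricted. We also prove a finite-sample DP bound for a relaxed reconstruction (Theorem 5).

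The proofs are in Appendix A.

## 2 Related Work

**Synthetic data for causal analysis.** The closest work is Asiaee and Aryan (2026), whose pipeline we adopt. They note that direct regression estimators may need Gram moments, but omit those moments for synthetic data. Our criterion shows that reconstruction also needs products. Xu (2026) relates the ATE error of a generator to its errors in the covariate law and the effect contrast. Neither paper characterizes the exact workloads.

**Maximum entropy and causality.** Constraints on an effect can make its causes dependent under maximum entropy. This observation, credited to Pearl, is discussed by Hunter (1989) and motivates causally ordered variants (Janzing, 2021). Garrido Mejia et al. (2022) use maximum entropy to extract causal information from merged datasets.

**Collapsibility and double robustness.** Our sufficiency arguments use classical ideas. Asmussen and Edwards (1983) characterize when a log-linear fit separates into a marginal fit and a conditional fit. A canonical-link regression containing the inverse-propensity weight is doubly robust (Bang and Robins, 2005), as is entropy balancing (Zhao and Percival, 2017). Those estimators use the real covariate records. Our main contribution is necessity when the covariate law is reconstructed too.

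**Identification from marginals.** Lee and Bareinboim (2020), Tikka et al. (2021) and Kivva et al. (2026) study whether given marginals determine an effect by any method. We study the particular method that these synthesizers use.

## 3 Problem Setup

A record is $(X,T,Y)\in\mathcal X\times\{0,1\}^2$, with $\mathcal X$ finite. For a law $P$, write $e(x)=P(T=1\mid x)$ and $m_t(x)=P(Y=1\mid x,t)$, and set
$$\tau(P)=\mathbb E_P[m_1(X)-m_0(X)].$$

**Assumption 1.** $P$ is strictly positive, and treatment is unconfounded given $X$.

Thus $\tau(P)$ is the ATE. For a synthetic law $Q$, the number $\tau(Q)$ is the limit of any estimator that adjusts for $X$ and is consistent under $Q$.

We write $\sigma(u)=e^u/(1+e^u)$. For a linear space $F$ of functions on $\mathcal X$, its *cells* are the maximal sets on which every member of $F$ is constant. The algebra $\operatorname{alg}(F)$ consists of all functions that are constant on those cells.

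## 4 Workloads and Maximum-Entropy Reconstruction

### 4.1 Hierarchical Workloads

**Definition 1 (Workload).** A workload is a space of queries
$$\mathcal F=F_0+T\,F_T+Y\,F_Y+TY\,F_{TY},$$
where the four components are linear spaces of functions on $\mathcal X$ satisfying
$$1\in F_{TY}\subseteq F_T\cap F_Y,\qquad F_T+F_Y\subseteq F_0 .$$

We call the members of $F_Y$ *outcome features*. The causal workload of Asiaee and Aryan has all four components equal to $\operatorname{span}(\phi)$, assumed to contain the constants.

**Marginal workloads.** Let $X=(X_1,\dots,X_d)$, with at least two levels per coordinate. A set of variables is *covered* if some measured marginal contains it. Every collection of marginals covering $\{T,Y\}$ is a workload. For example, $F_T$ is spanned by the functions of $X_S$ for which $S\cup\{T\}$ is covered.

### 4.2 Exactness

Fix a positive reference law $\mu$ on $\mathcal X$, such as the uniform law or a public prior, and extend it uniformly to $(T,Y)$. The reconstruction $\Pi P$ minimizes Kullback–Leibler divergence to this reference among laws with the same $\mathcal F$-moments as $P$. It is the unique law $\mu e^f$, with $f\in\mathcal F$, that has those moments.

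**Definition 2 (Exactness).** The *bias* at $P$ is $\tau(\Pi P)-\tau(P)$. A workload is *exact* on a set of laws if its bias is zero throughout that set.

## 5 Theory: Characterizing Exact Workloads

### 5.1 Outcome Models

Let $\mathcal M$ be any set of functions $\mathcal X\to(0,1)$ that contains all the constant ones. Its *outcome model* consists of the laws with $m_0,m_1\in\mathcal M$ and any positive law of $(X,T)$.

**Theorem 1 (Outcome criterion).** A workload is exact on the outcome model of $\mathcal M$ if and only if
$$\operatorname{logit}m\in F_{TY}\quad\text{and}\quad m\,F_Y\subseteq F_T\qquad\text{for every }m\in\mathcal M. \tag{1}$$
If (1) holds, $\Pi P$ also has the true regressions $m_0,m_1$ and the true effect on the treated. If (1) fails, there are $m_0,m_1\in\mathcal M$ for which the bias is nonzero for Lebesgue-almost every law of $(X,T)$.

Failure therefore occurs even with propensities arbitrarily close to $1/2$. The criterion does not involve $\mu$, so a fixed public covariate prior cannot repair it.

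**Remark 1 (The smallest exact workload).** The workload
$$F_Y=F_{TY}=\operatorname{span}(\operatorname{logit}\mathcal M),\qquad F_0=F_T=\operatorname{span}(\mathcal M\cdot F_{TY})$$
satisfies (1) and is contained in every workload that does.

### 5.2 Propensity Models

Let $\mathcal E$ be any set of functions $\mathcal X\to(0,1)$ that contains all the constant ones. Its *propensity model* has $e\in\mathcal E$, with the covariate law and both regressions unrestricted. Put $\alpha_e=T/e-(1-T)/(1-e)$.

**Theorem 2 (Propensity criterion).** A workload is exact on the propensity model of $\mathcal E$ if and only if
$$\operatorname{alg}(F_Y)\subseteq F_T\quad\text{and}\quad \alpha_e\in F_Y+T\,F_{TY}\ \text{ for every }e\in\mathcal E. \tag{2}$$

The second condition is needed by any method. The first is specific to reconstruction: the whole joint table of the outcome features must be measured by arm, even for randomized trials.

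**Corollary 1 (Marginal workloads).** Let $A,B\subseteq\{1,\dots,d\}$.

(a) Let the regressions be arbitrary functions of $X_B$, with assignment unrestricted. Exactness is equivalent to

> **(O)** $B\cup\{T,Y\}$ is covered, and $B\cup S\cup\{T\}$ is covered for every covariate set $S$ such that $S\cup\{Y\}$ is covered.

(b) Let the propensity be an arbitrary function of $X_A$, with the regressions unrestricted. Let $N$ be the set of covariates that appear in some marginal with $Y$. Exactness is equivalent to

> **(P)** $A\cup\{T,Y\}$ and $N\cup\{T\}$ are covered.

**Remark 2 (Adding queries can create bias).** For $B=\{1\}$, the single marginal $(X_1,T,Y)$ satisfies (O). The workload of all $k$-way marginals contains it, yet violates (O) for every $3\le k\le d$.

### 5.3 Restricting Both Nuisances

A *randomized trial* is a law with constant propensity, which may take any value in $(0,1)$.

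**Theorem 3 (Randomized trials).** Let $M$ be a linear space with $1\in M\subseteq F_{TY}$. A workload is exact on the randomized trials with $\operatorname{logit}m_0,\operatorname{logit}m_1\in M$ if and only if
$$\operatorname{alg}(M)\subseteq F_T\quad\text{and}\quad\operatorname{alg}(M)\,F_Y\subseteq F_0 .$$

When $F_0=F_T$, this is condition (1) for the same logistic model. Randomization then brings no relaxation.

**Theorem 4 (Arm-stratified marginals).** Let $\mu$ be uniform, and suppose every measured marginal contains $T$. The workload is exact on the laws whose propensity depends only on $X_A$ and whose regressions depend only on $X_B$ if and only if (O) or (P) holds.

### 5.4 The Cost of Exactness

**Corollary 2 (The causal workload).** Let all four components equal $F$.

(a) The workload is exact on the randomized trials with $m_0,m_1\in F$ if and only if $F=\operatorname{alg}(F)$. The same holds with $\operatorname{logit}m_t\in F$ in place of $m_t\in F$.

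(b) If $F$ is spanned by concatenated one-hot features of $d\ge2$ covariates, it is exact on the outcome model of $\mathcal M$ only if every member of $\mathcal M$ is constant.

Read as a statement about the reconstructed law, the vanishing of the workload term in Asiaee and Aryan (2026, proof of Theorem 3) thus requires features that span the indicators of a partition.

**Corollary 3 (Query counts).** Let $\mathcal X=\{-1,1\}^d$, let assignment be unrestricted, and put $D_k=\sum_{i\le k}\binom di$.

(a) Suppose each regression depends on at most $s$ unknown covariates. The smallest exact workload has dimension $2D_{2s}+2D_s$, whereas a workload of dimension $4D_s$ identifies the ATE.

(b) Suppose the regressions are affine in $x$. Only the full table is exact, whereas $O(d^2)$ queries identify the ATE.

### 5.5 The Size of the Bias

**Corollary 4 (A uniform gap).** There is an absolute constant $c_0>0$ with the following property. Take binary covariates, uniform $\mu$, and any marginal workload that violates (O) for a set $B$. Then some law with regressions depending only on $X_B$ and propensity in $[1/3,2/3]$ has absolute bias at least $c_0$.

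**Example 1 (Sign reversal in a randomized trial).** Let $T$ and $X_1$ be independent fair bits, and let $X_2,\dots,X_d$ equal $X_1$. Take
$$m_0=0.3+0.6X_1,\qquad m_1=0.98-0.04X_1 .$$
The effect is positive in both strata, and $\tau(P)=0.36$. Measure all marginals $(X_j,T,Y)$, which is the one-hot causal workload, and use uniform $\mu$.

Under $\Pi P$, the covariates are independent Bernoulli$(\theta_{ty})$ variables given $(T,Y)=(t,y)$, where $\theta_{ty}=P(X_1=1\mid t,y)$. The fitted logit in arm $t$ is a constant plus $d\,\ell_t(\bar X)$. Here $\bar X$ is the average covariate and
$$\ell_0(u)=u\log6-(1-u)\log\tfrac72,\qquad \ell_1(u)=u\log\tfrac{47}{72}+(1-u)\log\tfrac{49}{24}.$$
As $d\to\infty$, $\bar X$ converges to $\theta_{ty}$, which gives the following limits.

| $(t,y)$ | Probability | $\theta_{ty}$ | Signs of $(\ell_0,\ell_1)$ | Fitted effect |
|---|---|---|---|---|
| $(0,0)$ | $0.20$ | $1/8$ | $(-,+)$ | $1$ |
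| $(1,1)$ | $0.48$ | $47/96$ | $(+,+)$ | $0$ |
| $(0,1)$ or $(1,0)$ | $0.32$ | $3/4$ | $(+,-)$ | $-1$ |

Hence $\tau(\Pi P)\to-0.12$. For each large $d$, continuity preserves the reversal when the covariate law is perturbed slightly to satisfy Assumption 1.

## 6 Inference from a Private Release

**Inexact workloads.** Suppose the released moments converge to their population values and the reconstruction $Q_n$ matches them. By continuity, $\tau(Q_n)\to\tau(\Pi P)$. If the bias is nonzero, any interval around $\tau(Q_n)$ whose length tends to zero has coverage tending to zero.

Adaptive selection among finitely many inexact workloads does not avoid this. In a logistic outcome model, each bias is a nonzero analytic function of the coefficients and the law of $(X,T)$. All the biases are therefore simultaneously nonzero for almost every $P$.

**Workloads meeting the outcome criterion.** Consider $D$ queries of the forms $a_k(X,T)$ and $Yb_k(X,T)$, each bounded by one in absolute value. Let $\|f\|_a$ be the smallest $\ell_1$ norm of coefficients representing $f$ in terms of the $a_k$, and define $\|f\|_b$ likewise. Writing $m=m_T(X)$, assume
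$$\|\operatorname{logit}m\|_b\le G,\qquad \max_k\|mb_k\|_a\le L,\qquad \|m_1-m_0\|_a\le L. \tag{3}$$
These norms are finite when the queries span a workload satisfying (1).

Given $n$ independent records and $\varepsilon,\delta,\gamma\in(0,1)$, add independent Gaussian noise of standard deviation $v$ to each empirical answer, where
$$v=\frac{2\sqrt{2D\log(1.25/\delta)}}{n\varepsilon},\qquad \Delta=\bigl(n^{-1/2}+v\bigr)\sqrt{2\log(4D/\gamma)}.$$
Let $Q$ minimize divergence to the reference subject to three constraints:

1. Its propensity lies in $[\eta,1-\eta]$.
2. Each $\mathbb E_Qa_k$ is within $\Delta$ of the noisy answer.
3. Each $\mathbb E_Q[Yb_k]$ is within $(2L+1)\Delta$ of the noisy answer.

If the constraints are infeasible, output the reference law.

**Theorem 5 (Finite-sample error).** Let $L$ and $\eta$ be public. The release is $(\varepsilon,\delta)$-DP. If $P$ satisfies (3) and $\eta\le e\le1-\eta$, then with probability at least $1-\gamma$,
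$$|\tau(Q)-\tau(P)|\le\sqrt{\frac{2G(2L+1)\Delta}{\eta}}+2L\Delta .$$

For the sparse model of Corollary 3, use arm-specific monomials as queries. If the regressions are bounded away from zero and one, $G$ and $L$ do not grow with $d$. Fixed accuracy is then reached with $n$ of order $d^s/\varepsilon$, up to logarithms.

## 7 Conclusion

For binary treatment and outcome, conditions (1) and (2) specify the hierarchical workloads that maximum entropy needs when one nuisance is modeled and the other is free. The design rule is to limit the outcome features and to measure, by arm, their products with the plausible regressions.

Several cases remain open. With both nuisances restricted, we characterize only the settings of Theorems 3 and 4. Known independences among covariates could allow smaller workloads. For general features, a nonzero bias may be small, and the constant in Corollary 4 is not explicit. An analyst who adjusts for a subset of $X$, or uses an estimator that is inconsistent under the synthetic law, targets a different functional. We do not address computation.

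## A Proofs

### A.1 Preliminaries

Let $F$ be a linear space of functions on a finite set, containing the constants. We use four standard facts.

**Fitting.** Given strictly positive measures $\nu$ and $\rho$, there is a unique $f\in F$ such that $\nu e^f$ has the $F$-moments of $\rho$. It is real-analytic in $\nu$ and in those moments (Barndorff-Nielsen, 1978). We call $\nu e^f$ the $F$-fit of $\rho$ with base $\nu$.

**Exponentials.** The functions $e^f$, $f\in F$, span $\operatorname{alg}(F)$. Indeed, their span is closed under products, and differentiation shows that it contains $F$.

**Duality.** If $\mathbb E_\rho g$ depends on the positive law $\rho$ only through its $F$-moments, then $g\in F$. To see this, perturb $\rho$ by any small signed measure annihilating $F$.

**Zeros.** A real-analytic function on a connected open set either vanishes identically or has a Lebesgue-null zero set (Mityagin, 2020).

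For a positive law $\pi$ on $\mathcal X$, let $\hat\pi$ denote its $F_0$-fit with base $\mu$.

### A.2 Two Limits

Fix positive laws $\pi,\rho$ on $\mathcal X$ and a function $m:\mathcal X\to(0,1)$. Let $P_p$ have treatment probability $p$, covariate law $\rho$ among the treated and $\pi$ among controls, and $m_1=m$. We consider two choices:

- **(a)** $m_0=1/2$ and $U=F_{TY}$;
- **(b)** $m_0=p^2$ and $U=F_Y$.

In either case, define the law $R(x,y)=\hat\pi(x)e^{b(x)+yh(x)}$, with $b\in F_T$ and $h\in U$, by
$$\mathbb E_R\phi=\mathbb E_\rho\phi\quad(\phi\in F_T),\qquad \mathbb E_R[Y\phi]=\mathbb E_\rho[m\phi]\quad(\phi\in U). \tag{4}$$

**Lemma 1 (Rare treatment).** If the bias at $P_p$ is zero for all small $p$, then
$$\mathbb E_{\hat\pi}\sigma(h)=\mathbb E_\pi m. \tag{5}$$

*Proof.* Let $Q=\Pi P_p$, which has the same $(T,Y)$ table as $P_p$. We let $p\to0$.

In case (a), the control arm of $Q$ has the form $\mu e^f$ with $f\in F_0+YF_Y$. Its moments in that space are within $O(p)$ of those of $\pi\otimes\mathrm{Bernoulli}(1/2)$. It therefore converges to $\hat\pi\otimes\mathrm{Bernoulli}(1/2)$. The treated arm is the $(F_T+YF_{TY})$-fit of the true treated arm, with the control arm of $Q$ as base. Hence it converges to $R$.

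In case (b), put $q=Q(\cdot\mid T=0,Y=0)$. This law has the form $\mu e^f$ with $f\in F_0$, and the conditioning event has probability tending to one. Hence $q\to\hat\pi$.

The treated arm has the form $qe^f$ with $f\in F_T+YF_Y$, and it has the $F_T$-moments of $\rho$. Both $P_p$ and $Q$ give $\{T=0,Y=1\}$ probability at most $p^2$. Thus, for $\phi\in F_Y$,
$$\mathbb E_Q[Y\phi\mid T=1]=\mathbb E_\rho[m\phi]+O(p).$$
The treated arm again converges to $R$. The fitted control regression tends to zero because $\hat\pi$ is positive.

In both cases the covariate law of $Q$ tends to $\hat\pi$, the fitted treated regression tends to $\sigma(h)$, and the error in the control regression tends to zero. So the bias tends to $\mathbb E_{\hat\pi}\sigma(h)-\mathbb E_\pi m$. ∎

**Lemma 2 (Rare outcome).** Let $m^\lambda/\lambda\to f>0$ as $\lambda\downarrow0$. Suppose the workload is exact on all randomized trials with constant $m_0$ and $m_1=m^\lambda$. For a positive law $\pi$, let $\hat\pi\hat f$ be the $F_Y$-fit of $\pi f$ with base $\hat\pi$. Then $\hat f\in F_T$.

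*Proof.* Apply Lemma 1(b) with $\rho=\pi$ and $m=m^\lambda$. Write $h=\log\lambda+g$ and $r=m^\lambda/\lambda$. Equations (4) become
$$\mathbb E_{\hat\pi}[e^b(1+\lambda e^g)\phi]=\mathbb E_{\hat\pi}\phi\quad(\phi\in F_T),\qquad \mathbb E_{\hat\pi}[e^{b+g}\phi]=\mathbb E_\pi[r\phi]\quad(\phi\in F_Y).$$
At $(\lambda,r)=(0,f)$ they are solved by $(b,g)=(0,\log\hat f)$. The Jacobian in $(b,g)$ there is block triangular, with positive definite Gram matrices on its diagonal. The implicit function theorem gives a smooth local solution in $(\lambda,r)$, and for $\lambda>0$ it is the unique solution of (4).

Let $H$ be the orthogonal projection onto $F_T$ in $L^2(\hat\pi)$. The first equation gives $b=0$ whenever $\lambda=0$. Differentiating it gives $b=-\lambda H\hat f+o(\lambda)$. Writing $R(x)$ for the covariate marginal,
$$R(x)/\hat\pi(x)=1+\lambda(\hat f-H\hat f)+o(\lambda),\qquad \sigma(h)=\lambda\hat f+o(\lambda).$$
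Taking $\phi=1$ in (4) gives $\mathbb E_R\sigma(h)=\mathbb E_\pi m^\lambda$. Together with (5), this yields
$$0=\mathbb E_R\sigma(h)-\mathbb E_{\hat\pi}\sigma(h)=\lambda^2\,\mathbb E_{\hat\pi}(\hat f-H\hat f)^2+o(\lambda^2).$$
Thus $\hat f=H\hat f$. ∎

### A.3 Proof of Theorem 1

*Sufficiency.* Put $g(x,t)=\operatorname{logit}m_t(x)$, so that $Yg\in\mathcal F$. Let $\widetilde Q$ be the $(F_0+TF_T)$-fit of the law of $(X,T)$ with base $\mu(1+e^g)$. Extend it by drawing $Y$ with mean $m_T(X)$.

The resulting law has the form $\mu e^f$ with $f\in\mathcal F$. It matches all moments that do not involve $Y$. It also matches $Y\phi$ for $\phi\in F_Y+TF_{TY}$, because (1) gives $m_T\phi\in F_T+TF_T$. It is therefore $\Pi P$. Its regressions are the true ones, and $m_1-m_0\in F_T$. This gives both the ATE and the effect on the treated.

*Necessity, step 1: localization.* Fix $m\in\mathcal M$, a positive law $\rho$, and either case of Lemma 1. For $u\in F_T$, take $\pi\propto\mu e^u$. Then $\hat\pi=\pi$. The solution $h$ of (4) does not depend on $u$, because $u$ is absorbed into $b$. Equation (5) gives
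$$\mathbb E_\mu\bigl[e^u(\sigma(h)-m)\bigr]=0\qquad\text{for all }u\in F_T.$$
These exponentials span $\operatorname{alg}(F_T)$. Hence
$$\mathbb E_\mu[\sigma(h)\mid C]=\mathbb E_\mu[m\mid C]\qquad\text{for every cell }C\text{ of }F_T. \tag{6}$$
For the rest of the proof, take $\pi=\mu$.

*Step 2: case (a).* Here $h\in F_{TY}\subseteq F_T$ is constant on cells. By (6), $h$ is the same for every $\rho$. With $h$ fixed, the first equations in (4) determine $b$, and hence $R$, from the $F_T$-moments of $\rho$. So $\mathbb E_\rho m=\mathbb E_RY$ depends only on those moments.

By duality, $m\in F_T$. Thus $m$ is constant on cells, and (6) gives $m=\sigma(h)$. This proves $\operatorname{logit}m\in F_{TY}$.

*Step 3: case (b).* Now $h\in F_Y$ may vary within a cell $C$. On $C$, the covariate law of $R$ is proportional to $\mu(1+e^h)$. Both $1+e^h$ and $\sigma(h)$ are strictly increasing in $h$. Their covariance is therefore nonnegative, and
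$$\mathbb E_R[\sigma(h)\mid C]\ \ge\ \mathbb E_\mu[\sigma(h)\mid C]=m|_C,$$
with equality only if $h$ is constant on $C$.

On the other hand, (4) and $m\in F_T$ give $\mathbb E_R\sigma(h)=\mathbb E_\rho m=\mathbb E_Rm$. Equality must hold on every cell, so $\sigma(h)=m$ for every $\rho$.

As in step 2, $R$ now depends only on the $F_T$-moments of $\rho$. The same is true of $\mathbb E_\rho[m\phi]=\mathbb E_R[Y\phi]$ for each $\phi\in F_Y$. Duality gives $m\phi\in F_T$.

*Generic failure.* If (1) fails, some law in the model has nonzero bias. Fix its regressions. The bias is analytic in the law of $(X,T)$ on the open simplex, so it is nonzero almost everywhere. ∎

### A.4 Proof of Theorem 2

*Sufficiency.* Let $Q=\Pi P$ have regressions $\hat m_t$, and write $\hat m=\hat m_T(X)$. Both $\hat m$ and $\alpha_e$ are functions of $T$ and the cell of $F_Y$. By the first condition in (2), $P$ and $Q$ give that pair the same law. Hence
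$$\tau(Q)=\mathbb E_P[\hat m_1-\hat m_0]=\mathbb E_P[\alpha_e\hat m]=\mathbb E_Q[\alpha_e\hat m]=\mathbb E_Q[\alpha_eY].$$
Since $\alpha_eY\in\mathcal F$, the last term equals $\mathbb E_P[\alpha_eY]=\tau(P)$.

*Necessity.* Fix $P$ with propensity $e$. Let $r$ be the residual of $\alpha_e$ after projection onto $F_Y+TF_{TY}$ in $L^2(P)$. Adding a small multiple $cr$ to the regression leaves every workload answer unchanged, and changes $\tau$ by $c\,\mathbb E_Pr^2$. Exactness forces $r=0$.

For $g\in F_Y$, apply Lemma 2 with $\pi=\mu$ and $m^\lambda=\lambda e^g$. Then $\hat f=e^g$, so $e^g\in F_T$. These functions span $\operatorname{alg}(F_Y)$. ∎

### A.5 Proof of Theorem 3

*Sufficiency.* Let $P$ have covariate law $\pi$. Draw $X\sim\hat\pi$, draw $T$ independently with its true probability, and draw $Y$ from the true regression. This law has the required exponential form, because $\operatorname{logit}m_t\in F_{TY}$ and $\log(1-m_t)\in F_T$. It matches the workload, because $F_T\subseteq F_0$ and $m_tF_Y\subseteq F_0$. It is therefore $\Pi P$, and its ATE is correct since $m_t\in F_0$.

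*Necessity.* Fix $g\in M$, and put $f=e^g$ and $m^\lambda=\sigma(g+\log\lambda)$. Let $\nu$ be a signed measure annihilating $F_0$, and take $\pi=\mu+z\nu$ for small $z$. Then $\hat\pi=\mu$. Write the fit in Lemma 2 as $\hat f=e^{g_z}$, where $g_z\in F_Y$ and $g_0=g$.

Lemma 2 gives $e^{g_z}\in F_T$. Thus $f\in F_T$ and $f\dot g\in F_T$, where the dot denotes the derivative at $z=0$. Differentiating the moment equations gives
$$\mathbb E_\mu[f\dot g\phi]=\sum_x\nu f\phi\qquad(\phi\in F_Y).$$
For $\phi=\dot g$, the right side is zero because $f\dot g\in F_0$. Hence $\dot g=0$. The right side then vanishes for every $\phi$ and $\nu$, which means $fF_Y\subseteq F_0$. The functions $f=e^g$ span $\operatorname{alg}(M)$, and both conditions follow. ∎

### A.6 Proofs of Corollary 1 and Theorem 4

For each covariate, choose a nowhere-zero function $\chi_j$ whose values sum to zero. Put $\chi_S=\prod_{j\in S}\chi_j$. Under the uniform law, $\chi_S$ is orthogonal to every function of $X_{S'}$ whenever $S\not\subseteq S'$.

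Hence all functions of $X_S$ lie in $F_T$ exactly when $S\cup\{T\}$ is covered, and likewise for the other components. Products of functions of $X_S$ and of $X_B$ span the functions of $X_{S\cup B}$. Also, $\operatorname{alg}(F_Y)$ consists of the functions of $X_N$. Corollary 1 now follows from Theorems 1 and 2, and it gives sufficiency in Theorem 4.

For necessity, stratification gives $F_0=F_T$ and $F_Y=F_{TY}$. If $B\cup\{T,Y\}$ is covered, Theorem 3 applied to the functions of $X_B$ gives (O). Suppose it is not covered, so that $\chi_B\perp F_Y$. We prove (P), using a small constant $c>0$.

*The set $A\cup\{T,Y\}$ is covered.* Otherwise $\chi_A\perp F_Y$ as well. Take
$$m=\tfrac12+c\chi_B,\qquad \rho\propto1+c\chi_A/\chi_B,\qquad \pi\propto\rho\,(1+c\chi_A).$$
The propensity of $P_p$ is a function of $\rho/\pi$, and hence of $X_A$. So Lemma 1(a) applies.

For $\phi\in F_Y$ we have $\mathbb E_\rho[\chi_B\phi]\propto\sum_x(\chi_B+c\chi_A)\phi=0$. Thus $h=0$ in (4), and (5) requires $\mathbb E_\pi\chi_B=0$. But that expectation is a positive multiple of
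$$c\sum_x\chi_A\chi_B+c^2\sum_x\chi_A^2.$$
The first sum is zero if $A\ne B$ and positive if $A=B$. The second is positive. This is a contradiction.

*The set $N\cup\{T\}$ is covered.* Apply Lemma 2 with $f=1+c\chi_B$ and $m^\lambda=\lambda f$. Write $\hat f=e^{g(\pi)}$. At $\pi=\mu$ we have $g=0$. Differentiate the moment equations there, in a direction $\nu$ of total mass zero. Since $\pi$ and $\hat\pi$ have the same $F_Y$-moments,
$$\mathbb E_\mu[\dot g\phi]=c\sum_x\nu\chi_B\phi\qquad(\phi\in F_Y).$$
If $\phi\in F_Y$ is orthogonal to every such $\dot g$, then $\chi_B\phi$ is constant. That constant is zero because $\chi_B\perp F_Y$, and so $\phi=0$.

The derivative of $\pi\mapsto g(\pi)$ is therefore onto $F_Y$, and the image of this map contains an open subset of $F_Y$. By Lemma 2, $e^g\in F_T$ on that subset. By analyticity, the same holds for all $g\in F_Y$. Hence $\operatorname{alg}(F_Y)\subseteq F_T$. ∎

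### A.7 Proofs of Corollaries 2–4

*Corollary 2(a).* If $F$ is an algebra, (1) holds for both models. For the logistic model, Theorem 3 with $M=F$ gives the converse.

For the linear model, apply Lemma 2 with $\pi=\mu$, a positive $f\in F$, and $m^\lambda=\lambda f$. Then $\hat f-f$ lies in $F$ and is orthogonal to $F$ in $L^2(\mu)$. Hence $\hat f=f$ and $\log f\in F$. Taking $f=1+z\phi$ and differentiating twice at $z=0$ gives $\phi^2\in F$ for every $\phi\in F$. By polarization, $F$ is an algebra.

*Corollary 2(b).* Here $F$ is the space of additive functions. Condition (1) makes $m$ additive, and makes $m\chi_k$ additive for every $k$. The latter forces each summand of $m$ other than the $k$th to be constant. Applying this to two values of $k$ shows that $m$ is constant.

*Corollary 3(a).* Both $\mathcal M$ and $\operatorname{logit}\mathcal M$ span the polynomials of degree at most $s$. Remark 1 gives the stated dimension.

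For identification, measure all marginals $(X_S,T,Y)$ with $|S|\le s$. In arm $t$, choose $S$ to minimize the squared prediction risk of $\mathbb E[Y\mid X_S,T=t]$. Some candidate equals $m_t$, which by positivity is the unique minimizer among all functions. The chosen regression is therefore $m_t$, and its mean is computable from the same marginal.

*Corollary 3(b).* For a linear function $\ell$ and $c\in(0,1)$, exactness gives $\operatorname{logit}(c+z\ell)\in F_{TY}$ for small $z$. No derivative of the logit vanishes identically. Differentiating in $z$ at a suitable $c$ gives $\ell^k\in F_{TY}$ for every $k$. These powers span all functions on the cube. For identification, use least squares in each arm, which needs only Gram moments and outcome moments.

*Corollary 4.* Code the covariates as signs and take $\chi_j(x_j)=x_j$. Put $W_1=\chi_B$. If $B\cup\{T,Y\}$ is not covered, put $W_2=1$. Otherwise choose $S$ violating (O) and put $W_2=\chi_{S\setminus B}$. In the first case $W_1\notin F_{TY}$. In the second, $W_2\in F_Y$ and $W_1W_2\notin F_T$.

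Consider laws whose mass function depends on $x$ only through $(W_1,W_2)$. Every sign change fixing this pair preserves such a law, the workload space and the reference. By uniqueness, it preserves the reconstruction too.

The problem therefore reduces to a covariate space with at most four points and a uniform reference. Each reduced workload component is spanned by a subset of $\{1,W_1,W_2,W_1W_2\}$. The reduced workload violates (1) for functions of $W_1$. By generic failure, it has nonzero bias at some law with propensity in $[1/3,2/3]$.

There are only finitely many reduced problems. Choose one such law for each, and let $c_0$ be the smallest absolute bias among them. ∎

### A.8 Proof of Theorem 5

The answer vector has $\ell_2$ sensitivity at most $2\sqrt D/n$ under replacement of one record. Privacy follows from the Gaussian mechanism (Dwork and Roth, 2014) and post-processing.

By Hoeffding's inequality, the Gaussian tail bound and a union bound, all noisy answers are within $\Delta$ of their population values with probability at least $1-\gamma$. Work on this event. Then $P$ is feasible, so $Q$ exists.

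We compare $Q$ with another feasible law, as is usual for relaxed maximum entropy (Dudík et al., 2007). Let $Q'$ have the same law of $(X,T)$ as $Q$, but the true regression $m$. By (3),
$$|\mathbb E_{Q'}[Yb_k]-\mathbb E_P[Yb_k]|=|\mathbb E_Q[mb_k]-\mathbb E_P[mb_k]|\le2L\Delta.$$
Thus $Q'$ is feasible.

Let $\hat m$ be the regression of $Q$, and put $\omega(u)=u\log u+(1-u)\log(1-u)$. Optimality of $Q$ gives $\mathbb E_Q\omega(\hat m)\le\mathbb E_Q\omega(m)$. Pinsker's inequality for Bernoulli laws reads
$$2(\hat m-m)^2\le\omega(\hat m)-\omega(m)-(\hat m-m)\operatorname{logit}m.$$
Taking expectations, and using that both laws satisfy the outcome constraints,
$$2\,\mathbb E_Q(\hat m-m)^2\le\bigl|\mathbb E_Q[Y\operatorname{logit}m]-\mathbb E_{Q'}[Y\operatorname{logit}m]\bigr|\le2G(2L+1)\Delta.$$

Let $\alpha$ be the inverse-propensity weight of $Q$. The overlap constraint gives $\mathbb E_Q\alpha^2\le2/\eta$. Finally,
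$$\tau(Q)-\tau(P)=\mathbb E_Q[\alpha(\hat m-m)]+(\mathbb E_Q-\mathbb E_P)[m_1-m_0].$$
By Cauchy–Schwarz, the first term is at most $\sqrt{2G(2L+1)\Delta/\eta}$ in absolute value. By (3), the second is at most $2L\Delta$ in absolute value. ∎
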